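\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cqfd}{\hfill$\blacksquare$}

\title{Minimality of the binarized domains of an STP: a proof by an explicit formula, and the exact condition for strict inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
STPs (Simple Temporal Problems) \cite{DMP} restrict differences of time points to intervals. The main theorem of Isli \cite{Isli} asserts that a connected, binarized-domains Arc-Consistent (bdArc-Consistent) STP has minimal domains. Its proof rests on the shortest paths theory of STPs. We give a direct proof. For closed intervals, bounded or not, a solution through any prescribed domain value is given by one formula: translate a fixed vector, then move each coordinate to the nearest point of its domain. For arbitrary intervals, which \cite{Isli} allows, we show that the assertion is false as printed. The same formula, followed by a small perturbation, proves it in every case in which it holds: the non-empty domains of a connected bdArc-Consistent STP are minimal if and only if no circuit of weight zero in its distance graph contains a strict inequality. The proof invokes no earlier result.
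\end{abstract}

\section{Introduction}\label{intro}
Temporal Constraint Satisfaction Problems, or TCSPs, and their convex subclass, STPs, are due to Dechter, Meiri and Pearl \cite{DMP}. A distinguished variable $X_0$ marks the origin of time. Isli \cite{Isli} treats the constraint between $X_0$ and $X_i$ as the domain of $X_i$, and calls arc-consistency \cite{Mackworth} with respect to these domains bdArc-Consistency. The central result of that work \cite[Theorem 5]{Isli} is that, in a connected bdArc-Consistent STP, each value of each domain occurs in a solution.

This paper revisits that result:
\begin{enumerate}
  \item for closed intervals, possibly unbounded, we prove it as stated, by writing the required solution down;
  \item for arbitrary intervals, we show that the statement needs a correction, since bdArc-Consistency can overlook a circuit of inequalities that add up to $0<0$;
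  \item we prove that such circuits are the only exception.
\end{enumerate}
The closest earlier argument is a remark of Kong, Lee and Li \cite[Remark 2]{KLL} for closed and bounded intervals: the vectors of lower and of upper domain bounds are solutions, hence so are their convex combinations. We start from the same two vectors. In the setting of \cite{Isli} they need be neither finite nor solutions, so we use them only to truncate a third vector.

\subsection{Relevance to Artificial Intelligence}
The TCSP solver and the job shop scheduler of \cite{Isli} rely on the minimality theorem to accept a leaf of the search tree. Our statement confirms that this test is valid for closed intervals, and identifies what must be checked in addition when inequalities may be strict.

\subsection{Outline of the paper}
Section \ref{background} fixes the notation. Section \ref{main} contains the counterexample, the theorem and its whole proof. Section \ref{procedure} reads a procedure off the proof. Section \ref{related} compares the proof with earlier ones and gives the origin of its ingredients. Section \ref{summary} concludes.

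\section{Simple Temporal Problems}\label{background}
The notions below are those of \cite{DMP,Isli}.

\begin{definition}[STP]
An STP $P$ on variables $X_0,X_1,\ldots,X_n$, $n\geq1$, consists of convex sets $P_{ij}\subseteq\R$, $i\neq j$, with $P_{ji}=-P_{ij}$. An unconstrained pair has $P_{ij}=\R$. A solution is a real tuple $(t_0,\ldots,t_n)$ with $t_j-t_i\in P_{ij}$ for all $i\neq j$. For $i\geq1$, the (binarized) domain of $X_i$ is $D_i=P_{0i}$. It is minimal if each $a\in D_i$ equals $t_i-t_0$ for some solution.
\end{definition}

\begin{definition}[bdArc-Consistency]
$P$ is bdArc-Consistent if $D_j\subseteq D_i+P_{ij}$ for all distinct $i,j\geq1$, where $A+B=\{a+b:a\in A,\ b\in B\}$. Equivalently, for all such $i,j$, each $b\in D_i$ has a support in $D_j$, that is, a value $c\in D_j$ with $c-b\in P_{ij}$.
\end{definition}

If some $P_{ij}$ of a bdArc-Consistent STP is empty, then all domains are empty and minimality is vacuous. We therefore assume throughout that all $P_{ij}$ are non-empty. We write
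\[
w_{ij}=\sup P_{ij},\qquad l_i=\inf D_i=-w_{i0},\qquad u_i=\sup D_i=w_{0i}.
\]

\begin{definition}[distance graph]
The distance graph of $P$ has the variables as vertices, and an edge $(i,j)$ from $X_i$ to $X_j$, of weight $w_{ij}$, whenever $w_{ij}$ is finite. The edge is strict if $w_{ij}\notin P_{ij}$, and inner if $i,j\geq1$. $P$ is connected if, for each $i\geq1$, there is a path from $X_0$ to $X_i$ or a path from $X_i$ to $X_0$.
\end{definition}

Paths and circuits are directed and elementary (no vertex is visited twice). An edge $(i,j)$ stands for $X_j-X_i<w_{ij}$ if it is strict, and for $X_j-X_i\leq w_{ij}$ otherwise; $P$ is the conjunction of these inequalities. As in \cite{Isli}, a circuit has \emph{weight $0^-$} if its weights add up to $0$ and one of its edges is strict. The inequalities of such a circuit cannot all hold, since their sum is $0<0$.

\section{Minimality of the binarized domains}\label{main}
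We first show that one kind of instance has to be excluded.

\begin{example}\label{counter}
Let $D_1=D_2=D_3=(0,1)$ and $P_{12}=P_{23}=P_{31}=(0,+\infty)$. Such intervals are admitted by \cite[Definitions 2 and 15]{Isli}. The STP is connected, as its domains are bounded. It is bdArc-Consistent, as $(0,1)$ contains points above and below each of its points. But it requires $X_1<X_2<X_3<X_1$, so it has no solution, and its domains are not minimal. \cqfd
\end{example}

\begin{theorem}\label{minimality}
Let $P$ be a connected bdArc-Consistent STP. The domains of $P$ are minimal if and only if its distance graph has no circuit of weight $0^-$. In particular, they are minimal whenever the sets $P_{ij}$ are closed.
\end{theorem}
{\bf Proof:} A circuit of weight $0^-$ rules out all solutions, so the condition is necessary. Assume that it holds, and fix $k\geq1$ and $a\in D_k$. Call a vector $z\in[-\infty,+\infty]^n$ a \emph{potential} if
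\[
z_j\leq z_i+w_{ij}\qquad\mbox{for every inner edge }(i,j).
\]
Potentials are preserved by coordinatewise $\min$ and $\max$, and by adding the same real number to all coordinates.

\begin{enumerate}
\item \emph{$l$ and $u$ are potentials.} Take suprema in $D_j\subseteq D_i+P_{ij}$, and infima in $D_i\subseteq D_j-P_{ij}$.

\item \emph{There is a finite potential $s$.} By Step 1, finiteness of $u$ passes forward along inner edges, and finiteness of $l$ passes backward. An edge $(0,h)$ makes $u_h$ finite, and an edge $(h,0)$ makes $l_h$ finite. As $P$ is connected, $l_i$ or $u_i$ is therefore finite for each $i$. Put
\[
s_i=l_i\ \mbox{ if $l_i$ is finite},\qquad s_i=u_i-M\ \mbox{ otherwise}.
\]
On an inner edge $(i,j)$, the inequality $s_j\leq s_i+w_{ij}$ comes from Step 1 if $l_i$ and $l_j$ are both finite or both infinite. Otherwise the finite one is $l_i$, and the inequality reads $u_j-M\leq l_i+w_{ij}$. Choose $M$ large enough for all these edges.

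\item \emph{The formula.} For $i\geq1$, put
\begin{equation}\label{formula}
\boxed{\,x_i=\max\bigl(l_i,\ \min(u_i,\ s_i+a-s_k)\bigr).\,}
\end{equation}
This is a finite potential, with $l_i\leq x_i\leq u_i$ and $x_k=a$. With $x_0=0$, we thus have $x_j-x_i\leq w_{ij}$ on every edge, inner or not. If the sets $P_{ij}$ are closed, $x$ is the required solution and the proof is finished.

\item \emph{Strict edges.} Let $P'$ be $P$ with $D_k$ replaced by $\{a\}$, and work in the distance graph of $P'$. We still have $x_j-x_i\leq w_{ij}$ on every edge. Call an edge \emph{tight} if equality holds.

$P'$ has no circuit of weight $0^-$. Indeed, by hypothesis such a circuit would contain $X_0$, and its other vertices would form a path. Give one vertex of this path a value from its domain, choosing $X_k=a$ if $X_k$ is on the path. Extend in both directions along the path by taking supports. With $X_0=0$, these values satisfy all the inequalities of the circuit, which is impossible.

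Let $r_i$ be the number of vertices reachable from $X_i$ along tight edges, $X_i$ included. A tight edge $(i,j)$ has $r_j\leq r_i$. If it is also strict then $r_j<r_i$, because a tight path from $X_j$ back to $X_i$ would complete a circuit of weight $0^-$. Hence
\[
t_i=x_i+\varepsilon r_i\qquad(0\leq i\leq n)
\]
satisfies the inequalities of the tight edges for every $\varepsilon>0$, and those of the other edges for small $\varepsilon$. So $t$ solves $P'$; that is, it solves $P$ and $t_k-t_0=a$. \cqfd
\end{enumerate}

Connectedness was used only to obtain $s$. Any solution of $P$ also provides a finite potential, and excludes circuits of weight $0^-$. Steps 1, 3 and 4 therefore prove the following extension of \cite[Theorem 8]{KLL} to arbitrary intervals.

\begin{corollary}
A consistent bdArc-Consistent STP, connected or not, has minimal domains. \cqfd
\end{corollary}

\begin{example}\label{unbounded}
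Let $D_1=[0,+\infty)$, $D_2=[0,2]$ and $D_3=(-\infty,1]$, with constraints $X_2-X_1\leq0$ and $X_3-X_2\leq-1$. This STP is connected and bdArc-Consistent, and neither $l=(0,0,-\infty)$ nor $u=(+\infty,2,1)$ is finite. Taking $M=2$ gives $s=(0,0,-1)$. Formula (\ref{formula}) extends $X_1=5$ to $(5,2,1)$, and $X_3=-4$ to $(0,0,-4)$. \cqfd
\end{example}

\section{Solving a connected bdArc-Consistent STP: a linear procedure}\label{procedure}
The procedure of \cite[Section 5]{Isli} fixes the variables one at a time, and restores bdArc-Consistency up to $n$ times. The proof above needs no further propagation.

\begin{corollary}
Let $P$ be a connected bdArc-Consistent STP given by a list of $m$ constraints, and let $a\in D_k$. With $O(n+m)$ arithmetic and elementary graph operations, one can find a solution with $t_k-t_0=a$, or establish that $P$ is inconsistent.
\end{corollary}
{\bf Proof:} Steps 1 to 3 do not use the condition on circuits, and give $M$, $s$ and $x$ in $O(n+m)$ operations. Compute the strongly connected components of the graph of tight edges of $P'$, in topological order; depth-first search does this in linear time \cite{Tarjan}. There are two cases:
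\begin{enumerate}
  \item Some strict tight edge lies within a component. Then $P'$ has a circuit of weight $0^-$. By the support argument of Step 4 this circuit avoids $X_0$, so it is a circuit of $P$, and $P$ is inconsistent.
  \item No strict tight edge does. Number the components within $\{0,\ldots,n\}$ so that the numbers decrease along tight edges between components, and let $r_i$ be the number of the component of $X_i$. Let $\delta$ be the least positive value of $w_{ij}-(x_j-x_i)$ over the edges of $P'$, or $1$ if there is none. As in Step 4, $t_i=x_i+\delta r_i/(n+1)$ solves $P'$. \cqfd
\end{enumerate}

\section{Related work}\label{related}
\subsection{Proofs through shortest paths}
Isli \cite{Isli} adds up the bdArc-Consistency inequalities along paths, to show that no path improves on an edge incident with $X_0$. The existence of solutions is then taken from \cite{DMP}: if path-consistency detects no inconsistency, it computes the shortest distances, and the resulting network is minimal. The first of these clauses is a hypothesis, which the proof in \cite{Isli} does not check and which fails in Example \ref{counter}. The main proof of Kong, Lee and Li \cite[Lemmas 4 and 7, Theorem 8]{KLL}, for closed and bounded intervals, also goes through the minimal network, and obtains consistency from the negative circuit criterion \cite{Shostak}.

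Written out in full, this route has to exclude negative circuits, form the network of shortest distances, prove that partial solutions of that network extend, and identify its domains with the given ones. For closed intervals, Steps 1 to 3 replace all of this by a formula that is checked one edge at a time. They involve no circuit, no shortest distance and no extension of partial solutions.

\subsection{Proofs through closure under min and max}
That the extreme values of closed and bounded minimal domains form solutions goes back to \cite{DMP}. That arc-consistency suffices for this, when constraints are closed under $\min$ and $\max$, is the idea of Jeavons and Cooper \cite{JC}. Kong, Lee and Li \cite[Remark 2(iii)]{KLL} apply it to STPs, and deduce minimality from convexity. Step 1 is this known observation. Formula (\ref{formula}) is a median of three potentials, and closure of constraints under the median is also well known \cite{JCC}.

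For closed and bounded intervals, our proof reduces to Steps 1 and 3 with $s=l$, and is a self-contained variant of that remark. The remark does not, however, give the theorem of \cite{Isli}. It needs $l$ and $u$ to be solutions, which fails for open domains, in Example \ref{unbounded}, and for scheduling problems without due dates. Our contribution is to replace the segment from $l$ to $u$ by the truncated translates of $s$, and to read $s$ directly off the domain bounds.

\subsection{Strict inequalities}
Resolving strict inequalities by a small perturbation along a topological order is a known technique. See van Beek \cite{vanBeek} for the ordering of strongly connected components in qualitative point networks, and Gerevini and Cristani \cite{GC} and Ostuni et al.\ \cite{ORRZ} for extensions of STPs with strict inequalities or inequations. Step 4 combines it with the familiar fact that, under arc-consistency, a value extends along a path.

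\section{Summary}\label{summary}
For closed intervals, the minimality theorem of \cite{Isli} follows from formula (\ref{formula}): bdArc-Consistency makes the domain bounds potentials, and connectedness supplies a finite potential to translate between them. For arbitrary non-empty intervals, the theorem holds exactly when there is no circuit of weight $0^-$. In a connected bdArc-Consistent STP, this condition can be tested, and a solution found when it holds, in linearly many operations.

\begin{thebibliography}{99}
\bibitem{DMP} R. Dechter, I. Meiri and J. Pearl. Temporal constraint networks. \emph{Artificial Intelligence} 49 (1991), 61--95.
\bibitem{GC} A. Gerevini and M. Cristani. On finding a solution in temporal constraint satisfaction problems. In \emph{Proceedings of IJCAI} (1997).
\bibitem{Isli} A. Isli. A binarized-domains arc-consistency algorithm for TCSPs: its computational analysis and its use as a filtering procedure in solution search algorithms. arXiv:2002.11508.
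\bibitem{JCC} P. Jeavons, D. Cohen and M. C. Cooper. Constraints, consistency and closure. \emph{Artificial Intelligence} 101 (1998), 251--265.
\bibitem{JC} P. G. Jeavons and M. C. Cooper. Tractable constraints on ordered domains. \emph{Artificial Intelligence} 79 (1995), 327--339.
\bibitem{KLL} S. Kong, J. H. Lee and S. Li. Multiagent simple temporal problem: the arc-consistency approach. In \emph{Proceedings of AAAI} (2018). arXiv:1711.08151.
\bibitem{Mackworth} A. K. Mackworth. Consistency in networks of relations. \emph{Artificial Intelligence} 8 (1977), 99--118.
\bibitem{ORRZ} D. Ostuni, A. Raffaele, R. Rizzi and M. Zavatteri. Faster and better simple temporal problems. In \emph{Proceedings of AAAI} (2021).
\bibitem{Shostak} R. Shostak. Deciding linear inequalities by computing loop residues. \emph{Journal of the ACM} 28 (1981), 769--779.
\bibitem{Tarjan} R. E. Tarjan. Depth-first search and linear graph algorithms. \emph{SIAM Journal on Computing} 1 (1972), 146--160.
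\bibitem{vanBeek} P. van Beek. Reasoning about qualitative temporal information. \emph{Artificial Intelligence} 58 (1992), 297--326.
\end{thebibliography}
\end{document}
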